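\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}^\pi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\title{Quantile Temporal-Difference Learning with Sparse Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantile temporal-difference learning (QTD), each of the $m$ particles at a state bootstraps from all $m$ particles at the next state. We ask whether a few connections, fixed before the environment is known, can do the same job. One connection per particle turns out to be enough. If particle $i$ bootstraps only from particle $\sigma(i)$, for a suitable permutation $\sigma$, then the particles no longer estimate quantiles, but their empirical distribution approaches the return distribution in every environment as $m$ grows. We characterise the permutations with this property. Our main result is that with $d$ connections per particle, bounded rewards, and discount factor $\gamma$, the best possible worst-case Wasserstein error is
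\[
\frac{\sqrt{1+\log(m/d)}}{d}\,\exp\Big(-\sqrt{2\log(1/\gamma)\log(m/d)}\Big)
\]
for all $1\le d\le m$, up to constants depending only on $\gamma$. If the quantile levels are drawn at random, a single connection achieves expected error $m^{-1/2+o(1)}$, and no bounded number of connections improves this exponent.
\end{abstract}

\textbf{Keywords:} Reinforcement learning, temporal-difference learning, distributional reinforcement learning, equidistribution, information-based complexity.

\section{Introduction}

Quantile temporal-difference learning \citep[QTD;][]{dabney2018} represents the distribution of an agent's return by $m$ particles at each state, and trains each particle by quantile regression against bootstrapped targets. It is a standard method of distributional reinforcement learning \citep{bdr2023}, and closely related rules have been proposed as models of the dopamine system \citep{dabney2020}. \citet{rowland2024} proved that QTD converges, and that for bounded rewards its limit points are within $O(1/m)$ of the true return distributions.

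The update connects every particle to every other. This appears unavoidable: a quantile of the return at one state depends on the whole return distribution at the next \citep{rowland2019}. Dependence on the whole population has also been raised as an objection to such rules as neural models \citep{tano2020}. However, the \emph{local quantile back-up diagrams} of \citet[Example~23]{rowland2024} show that with discrete rewards, each particle at a fixed point can inherit its value from a single other particle. Which one it uses depends on the state and the environment. This prompts the question studied here. Can the diagram be drawn in advance, once for all states and all environments, and what is lost by doing so?

We show that it can, and determine the loss. Call the number $d$ of particles from which each particle bootstraps the \emph{fan-in}. With fan-in one, the algorithm remains consistent for every environment exactly when the quantile levels met by following the connections are asymptotically independent (Theorem~\ref{thm:criterion}). For general fan-in, we find the optimal worst-case error up to constants, over all choices of levels, connections and weights (Theorem~\ref{thm:main}). The bound of \citet{rowland2024} is the endpoint $d=m$ of this trade-off, and its rate requires $d=\Omega(m)$. Randomisation changes the picture: a ring of particles with random levels has a polynomial rate, with optimal exponent (Theorem~\ref{thm:random}), and can be more accurate than fully connected QTD with the same number of particles (Example~\ref{ex:better}).

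Section~\ref{sec:background} fixes notation, and Section~\ref{sec:wired} defines the algorithms and establishes their convergence. Section~\ref{sec:one} explains why one connection is enough. Section~\ref{sec:main} proves the main result, using a permutation of binary digits for the upper bound and a certificate argument for the lower bound. Section~\ref{sec:random} treats random designs, and Section~\ref{sec:related} discusses earlier work.

\section{Background}\label{sec:background}

Our notation mostly follows \citet{rowland2024}.

\subsection{Markov Decision Processes and Return Distributions}

Throughout, a Markov decision process (MDP) has a finite state space $\X$, finitely many actions, rewards with finite mean, and a fixed policy $\pi$. We write $(R,X')$ for the reward and next state of a random transition from a state $x$. A terminal state is absorbing, with reward zero. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The return $\sum_{t\ge0}\gamma^tR_t$ from $x$ has distribution $\eta^\pi(x)$ and mean $V^\pi(x)$.

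For a collection of distributions $\eta=(\eta(x):x\in\X)$, let $(\T\eta)(x)$ be the distribution of $R+\gamma G$, where $G\sim\eta(X')$ given $(R,X')$. The operator $\T$ fixes $\eta^\pi$ and commutes with mixtures. It also preserves the stochastic order $\preceq$, which we apply state by state.

\subsection{Quantiles and the Wasserstein Distance}

For a distribution $\nu$ with CDF $F_\nu$, let
\[
F_\nu^{-1}(\tau)=\inf\{z:F_\nu(z)\ge\tau\}\,,\qquad \bar F_\nu^{-1}(\tau)=\inf\{z:F_\nu(z)>\tau\}\,.
\]
The $\tau$-quantiles of $\nu$ are the points between these two values, or equivalently the points $z$ with $F_\nu(z-)\le\tau\le F_\nu(z)$. We measure error by
\[
w_1(\nu,\nu')=\int_\R|F_\nu(z)-F_{\nu'}(z)|\,\mathrm{d}z\,,\qquad \bar w_1(\eta,\eta')=\max_{x\in\X}w_1(\eta(x),\eta'(x))\,.
\]
Recall that $w_1(\nu,\nu')$ is at least the difference between the means of $\nu$ and $\nu'$.

\subsection{Quantile Temporal-Difference Learning}

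A table $\theta\in\R^{\X\times[m]}$ represents the distributions $\eta_\theta(x)=\frac1m\sum_{i=1}^m\delta_{\theta(x,i)}$. QTD uses the \emph{midpoint levels} $\tau_i=(2i-1)/(2m)$ and the update
\begin{align}\label{eq:qtd}
\theta(x,i)\leftarrow\theta(x,i)+\alpha\Big(\tau_i-\frac1m\sum_{j=1}^m\ind\{R+\gamma\theta(X',j)<\theta(x,i)\}\Big)\,.
\end{align}
For rewards in $[0,1]$, each of its fixed points satisfies $\bar w_1(\eta_\theta,\eta^\pi)\le H^2/(2m)$ \citep[Proposition~19]{rowland2024}. The average over $j$ can be replaced by a freshly sampled index at every update. This saves arithmetic, but each particle must still have access to all the others.

\section{Wired Quantile Temporal-Difference Learning}\label{sec:wired}

We now restrict the indices $j$ that particle $i$ may ever read.

\subsection{Wirings}

\begin{definition}
A \emph{wiring} on $m$ particles consists of levels $\tau_1,\dots,\tau_m\in(0,1)$ and a stochastic matrix $W\in\R^{m\times m}$. Its \emph{fan-in} is the largest number of non-zero entries in a row of $W$.
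\end{definition}

The same wiring is used at every state. Given independent transitions $(R_k(x),X_k'(x))$ from each state $x$ at each step $k$, \emph{wired QTD} performs the update
\begin{align}\label{eq:wired}
\theta_{k+1}(x,i)=\theta_k(x,i)+\alpha_k\Big(\tau_i-\sum_{j=1}^mW_{ij}\ind\{R_k(x)+\gamma\theta_k(X'_k(x),j)<\theta_k(x,i)\}\Big)\,.
\end{align}
Midpoint levels and $W_{ij}=1/m$ give Equation~\eqref{eq:qtd}. At the other extreme, a permutation $\sigma$ of $[m]$ gives the matrix $W_{ij}=\ind\{j=\sigma(i)\}$, with fan-in one.

\subsection{A Motivating Example}

\begin{example}
An episode visits $x_0$ and then $x_1$. A fair coin pays $0$ or $1$ at $x_0$, and another pays $0$ or $c>0$ at $x_1$. Take $m=4$ with midpoint levels. At a fixed point, $\theta(x_1,\cdot)=(0,0,c,c)$, and under a permutation $\sigma$,
\[
\theta(x_0,i)=\ind\{\tau_i>1/2\}+\gamma\theta(x_1,\sigma(i))\,.
\]
The identity permutation gives $\theta(x_0,\cdot)=(0,0,1+\gamma c,1+\gamma c)$, as if the two coins always agreed. The permutation exchanging $2$ and $3$ gives $(0,\gamma c,1,1+\gamma c)$, which represents the return distribution exactly for every $c$. When $\gamma c$ exceeds $1$, ordinary QTD changes its back-up diagram and keeps its particles sorted. The wired algorithm lets the particles cross. They are then no longer quantiles at their nominal levels, but their distribution is still correct.
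\end{example}

\subsection{Convergence Analysis}

Let $\nu_{x,i}(\theta)$ be the distribution of $R+\gamma\theta(X',J)$, where $J$ is drawn from the $i$th row of $W$, independently of the transition from $x$. We call $\theta$ a \emph{fixed point} if each $\theta(x,i)$ is a $\tau_i$-quantile of $\nu_{x,i}(\theta)$. Consider the two maps
\[
\theta\mapsto\big(F^{-1}_{\nu_{x,i}(\theta)}(\tau_i)\big)_{x,i}\,,\qquad\theta\mapsto\big(\bar F^{-1}_{\nu_{x,i}(\theta)}(\tau_i)\big)_{x,i}\,.
\]
Both preserve the coordinatewise order, and adding a constant $c$ to the input adds $\gamma c$ to the output. They are therefore $\gamma$-contractions in $\|\cdot\|_\infty$, and we denote their fixed points by $\lo$ and $\hi$ respectively. Any fixed point $\theta$ lies between its two images, and iterating the maps shows that it belongs to
\[
\Theta=\{\theta:\lo\le\theta\le\hi\}\,.
\]
If the rewards lie in $[0,1]$, then $\Theta\subseteq[0,H]^{\X\times[m]}$. If the reward CDFs are strictly increasing, the two maps agree and $\Theta$ is a single point.

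\begin{proposition}\label{prop:convergence}
Let the step sizes be deterministic and non-negative, with $\sum_k\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$. For every MDP, wiring and initial table, the distance from $\theta_k$ to $\Theta$ tends to zero almost surely.
\end{proposition}

The proof adapts existing arguments for QTD, and is given in Appendix~\ref{app:convergence}. Our upper bounds will hold on the whole of $\Theta$, and our general lower bounds will use MDPs for which $\Theta$ is a point. Both therefore describe the limiting behaviour of Equation~\eqref{eq:wired}.

\section{Learning with a Single Connection}\label{sec:one}

With fan-in one, a particle computes a quantile of a quantile of a quantile, and so on. For $u\in(0,1)$ and $v\in\R^\X$, let $(Q_uv)(x)$ and $(\bar Q_uv)(x)$ be the least and greatest $u$-quantiles of $R+\gamma v(X')$. Both operators are non-decreasing in $u$ and $v$, and are $\gamma$-contractions in $v$. Under a permutation $\sigma$,
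\begin{align}\label{eq:nested}
\lo(\cdot,i)=Q_{\tau_i}Q_{\tau_{\sigma(i)}}\cdots Q_{\tau_{\sigma^{k-1}(i)}}\,\lo(\cdot,\sigma^k(i))\qquad\text{for all }k\ge1\,,
\end{align}
and likewise for $\hi$ with $\bar Q$. Such an expression is generally not the $\tau_i$-quantile of the return. At random levels, however, it is a \emph{sample} of the return.

\begin{lemma}\label{lem:nested}
Let $U_0,\dots,U_{k-1}$ be independent and uniform on $(0,1)$. Then $(Q_{U_0}\cdots Q_{U_{k-1}}0)(x)$ is distributed as the $k$-step return $\sum_{t<k}\gamma^tR_t$ from $x$, and is almost surely equal to $(\bar Q_{U_0}\cdots\bar Q_{U_{k-1}}0)(x)$.
\end{lemma}

\begin{proof}
Let $v=Q_{U_1}\cdots Q_{U_{k-1}}0$. Given $v$, inverse transform sampling shows that $(Q_{U_0}v)(x)$ is distributed as $R+\gamma v(X')$. Its unconditional distribution is therefore $(\T\eta)(x)$, where $\eta(y)$ is the marginal distribution of $v(y)$. The first claim follows by induction. The same argument applies to $\bar Q$, and two ordered random variables with the same distribution are almost surely equal.
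\end{proof}

The permutation should therefore act as a random number generator on the levels. This is both necessary and sufficient.

\begin{theorem}\label{thm:criterion}
Consider a sequence of wirings with $m\to\infty$, each given by midpoint levels and a permutation $\sigma=\sigma_m$. Let $I$ be uniform on $[m]$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $k$, the vector $(\tau_I,\tau_{\sigma(I)},\dots,\tau_{\sigma^{k-1}(I)})$ converges in distribution to the uniform distribution on $[0,1]^k$.
\item[(b)] For every MDP, $\sup_{\theta\in\Theta}\bar w_1(\eta_\theta,\eta^\pi)\to0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:criterion}, needs no assumption on the rewards beyond their finite means.

\begin{example}
Let $\sigma(i)\equiv ai\pmod m$, where $a=a_m$ is coprime to $m$, $a\to\infty$, and $\log a=o(\log m)$. The Fourier coefficient of the distribution in (a) at a frequency $q\in\mathbb{Z}^k\setminus\{0\}$ vanishes unless $m$ divides $\sum_tq_ta^t$. For large $m$ we have $0<|\sum_tq_ta^t|<m$, so (a) holds by Weyl's criterion. Thus QTD remains consistent if the average in Equation~\eqref{eq:qtd} is replaced by the single term $j\equiv ai\pmod m$.
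\end{example}

\section{The Trade-Off Between Fan-In and Approximation Error}\label{sec:main}

We now quantify the cost of sparsity. For $1\le d\le m$, define
\[
\kappa=\sqrt{\frac{2\log(m/d)}{\log(1/\gamma)}}\,,\qquad\rho(m,d)=\frac{(1+\kappa)\gamma^\kappa}{d}\,.
\]
Since $\gamma^\kappa=\exp(-\sqrt{2\log(1/\gamma)\log(m/d)})$, this is the rate in the abstract, up to factors depending on $\gamma$.

\begin{theorem}\label{thm:main}
Let $1\le d\le m$.
\begin{enumerate}
\item[(i)] If $m$ and $d$ are powers of two, there is an explicit wiring with midpoint levels and fan-in $d$ such that, for every MDP with rewards in $[0,1]$ and every $\theta\in\Theta$,
\[
\bar w_1(\eta_\theta,\eta^\pi)\le\frac{4H(\kappa+H)\gamma^{\kappa-1}}{d}\le\frac{4H^2}{\gamma}\,\rho(m,d)\,.
\]
\item[(ii)] For every wiring on $m$ particles with fan-in at most $d$, there are two MDPs with rewards in $[0,1]$ and a common state $x_0$ with the following properties. Each has a unique fixed point, the two fixed points agree at $x_0$, and the two values $V^\pi(x_0)$ differ by at least $c_\gamma\rho(m,d)$. Here $c_\gamma>0$ depends only on $\gamma$.
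\end{enumerate}
\end{theorem}

For general $m$ and $d$, part (i) applies after rounding both down to powers of two and ignoring the spare particles. This changes $\kappa$ by at most $\sqrt{2\log2/\log(1/\gamma)}$, and so changes $\rho$ by a bounded factor. Part (ii) shows that any rule for turning $\theta(x_0,\cdot)$ into a distribution, or just a value estimate, has error at least $c_\gamma\rho/2$ on one of the two MDPs. Hence $\rho(m,d)$ is the optimal worst-case error, up to constants depending on $\gamma$.

In particular, worst-case error $O(1/m)$ is attainable if and only if $d=\Omega(m)$, and a polynomial rate is attainable if and only if $d\ge m^{\Omega(1)}$. With fan-in one, the optimal error still tends to zero uniformly over MDPs of all sizes, and does so faster than any power of $1/\log m$.

\subsection{A Wiring that Permutes Binary Digits}

In Equation~\eqref{eq:nested}, the level reached after $t$ connections acts at scale $\gamma^t$. We therefore arrange that only its leading $\ell_t$ binary digits are independent of those used at other times, with $\ell_t$ decreasing in $t$.

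Let $n=m/d=2^L$, and let $\ell_0\ge\ell_1\ge\dots\ge0$ be integers with $\sum_t\ell_t\le L$. Choose a permutation $p$ of $[L]$ in which $1,\dots,\ell_0$ lie on distinct cycles, the cycle through $j$ having length $|\{t:\ell_t\ge j\}|$. This is possible because these lengths sum to $\sum_t\ell_t$. By construction,
\begin{align}\label{eq:distinct}
\text{the positions } p^t(j),\text{ for } t\ge0\text{ and }1\le j\le\ell_t,\text{ are all distinct.}
\end{align}
Write $s\in\{0,\dots,n-1\}$ with $L$ binary digits, most significant first, and let $\sigma(s)$ be the number whose $j$th digit is digit $p(j)$ of $s$. The $j$th digit of $\sigma^t(s)$ is then digit $p^t(j)$ of $s$.

Label particle $i=an+s+1$ by $(a,s)$, where $0\le a<d$. Its midpoint level is $(a+u_s)/d$, with $u_s=(s+\frac12)/n$. In the \emph{digit wiring}, particle $(a,s)$ reads the $d$ particles $(a',\sigma(s))$, each with weight $1/d$.

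\begin{proposition}\label{prop:digit}
Under the digit wiring, for every MDP with rewards in $[0,1]$ and every $\theta\in\Theta$,
\[
\bar w_1(\eta_\theta,\eta^\pi)\le\frac{2H}{d}\sum_{t\ge0}\gamma^t2^{-\ell_t}\,.
\]
\end{proposition}

\begin{proof}
We round the levels upwards, so that they become exactly independent, and compare the results in the stochastic order.

Let $\eta_s(x)=\frac1d\sum_a\delta_{\hi(x,(a,s))}$. The atoms of $\eta_s(x)$ are quantiles of $(\T\eta_{\sigma(s)})(x)$ at the levels $(a+u_s)/d$. For $v\in(0,1]$ and distributions supported on $[0,H]$, define
\[
(\Pi_v\eta)(x)=\frac1d\sum_{a=0}^{d-1}\delta_{F^{-1}_{\eta(x)}((a+v)/d)}\,.
\]
The map $\Pi_v$ preserves $\preceq$, and
\begin{align}\label{eq:round}
\eta_s\preceq\Pi_v\T\eta_{\sigma(s)}\qquad\text{whenever }v>u_s\,.
\end{align}
Let $S$ be uniform on $\{0,\dots,n-1\}$. Put $b_t=2^{\ell_t}$ and $v_t=\lceil b_tu_{\sigma^t(S)}\rceil/b_t$. Since $b_t$ divides $n$, we have $v_t-1/b_t<u_{\sigma^t(S)}<v_t$. The variable $v_t$ encodes the leading $\ell_t$ digits of $\sigma^t(S)$. By \eqref{eq:distinct}, the $v_t$ are therefore independent, with $v_t$ uniform on $\{1/b_t,2/b_t,\dots,1\}$.

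Fix $K$, let $\zeta_K(x)=\delta_H$ for all $x$, and set $\zeta_t=\Pi_{v_t}\T\zeta_{t+1}$ for $t<K$. Iterating \eqref{eq:round} gives $\eta_S\preceq\zeta_0$. Writing $\bar\zeta_t=\E[\zeta_t]$ for the mixture over $S$, we obtain
\[
\eta_\theta\preceq\eta_{\hi}=\E[\eta_S]\preceq\bar\zeta_0\,.
\]
For a fixed distribution $\nu$ on $[0,H]$, averaging $\Pi_{v_t}\nu$ over $v_t$ gives $\frac1N\sum_{q=1}^N\delta_{F_\nu^{-1}(q/N)}$, with $N=db_t$. This dominates $\nu$. Its mean is an upper Riemann sum for the monotone function $F_\nu^{-1}$, and so exceeds the mean of $\nu$ by at most $H/N$. Now $v_t$ is independent of $\zeta_{t+1}$, and $\T$ commutes with mixtures. Hence $\bar\zeta_t\succeq\T\bar\zeta_{t+1}$, and at each state the means of these two distributions differ by at most $H/(db_t)$.

Backward induction gives $\bar\zeta_t\succeq\eta^\pi$ for all $t\le K$. For ordered distributions, $w_1$ equals the difference of means, so $\Delta_t=\bar w_1(\bar\zeta_t,\eta^\pi)$ satisfies $\Delta_t\le H/(db_t)+\gamma\Delta_{t+1}$ and $\Delta_K\le H$. Thus
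\[
\int\big(F_{\eta^\pi(x)}-F_{\eta_\theta(x)}\big)_+\le\int\big(F_{\eta^\pi(x)}-F_{\bar\zeta_0(x)}\big)\le\Delta_0\le\frac Hd\sum_{t<K}\frac{\gamma^t}{b_t}+\gamma^KH\,.
\]
The negative part obeys the same bound, by the same argument with $\lo$, $\bar F^{-1}$, $v_t-1/b_t$ and $\delta_0$ in place of $\hi$, $F^{-1}$, $v_t$ and $\delta_H$. Adding the two bounds and letting $K\to\infty$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\ell_t=\lfloor(\kappa-1-t)_+\log_2(1/\gamma)\rfloor$. This choice is allowed, since
\[
\sum_{t\ge0}\ell_t\le\log_2(1/\gamma)\int_0^\kappa(\kappa-z)\,\mathrm{d}z=L\,.
\]
It gives $\gamma^t2^{-\ell_t}\le2\gamma^{\max(t,\kappa-1)}$. At most $\kappa$ indices $t\ge0$ satisfy $t<\kappa-1$, and the sum of $\gamma^t$ over the others is at most $H\gamma^{\kappa-1}$. The sum in Proposition~\ref{prop:digit} is therefore at most $2(\kappa+H)\gamma^{\kappa-1}$.
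\end{proof}

\subsection{Tree MDPs and Certificates}\label{sec:tree}

For the lower bound, fix any wiring on $m$ particles with fan-in at most $d$. We construct MDPs in which the value at the root encodes the average of a monotone function of $k$ variables, while the particles at the root are determined by only a few of its values.

Fix integers $k,b\ge1$. The states are a terminal state and the words $y=y_0\cdots y_{t-1}$ over $\{0,\dots,b-1\}$ of length $|y|=t\le k$. The root $x_0$ is the empty word, and the words of length $k$ are the \emph{leaves}. Words of equal length are ordered coordinatewise. Let
\[
r(y)=\frac{1}{Hb}\sum_{t<|y|}\gamma^ty_t\,.
\]
A function $f$ on the leaves is \emph{admissible} if it is non-decreasing and $r\le f\le r+\gamma^k$. Each such $f$ defines an MDP with rewards in $[0,1]$, as follows.
\begin{itemize}
\item At a word $y$ with $|y|<k$, the policy stops with probability $1/(2k)$. The agent then receives a reward uniform on $[0,1]$ and moves to the terminal state.
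\item Otherwise the policy picks a letter $a$ uniformly. The agent receives $a/(Hb)$ and moves to $ya$.
\item At a leaf $y$, the agent receives $\gamma^{-k}(f(y)-r(y))$ and moves to the terminal state.
\end{itemize}
A trajectory from $x_0$ through the leaf $y$ has return $f(y)$. Hence
\begin{align}\label{eq:value}
V^\pi_f(x_0)=V_0+\omega\,b^{-k}\sum_{|y|=k}f(y)\,,\qquad\omega=\Big(1-\frac1{2k}\Big)^k\ge\frac12\,,
\end{align}
where $V_0$ does not depend on $f$.

The stopping action ensures that there is a unique fixed point, which we denote by $\theta_f$. Indeed, the particles are zero at the terminal state, and equal to the reward at a leaf. If the particles at the children of $y$ lie in $[0,1]$, then each target distribution at $y$ is supported on $[0,1]$ and has a strictly increasing CDF there. Its quantiles are then unique and lie in $[0,1]$.

The next lemma is the key step. Its bound does not depend on the branching factor $b$.

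\begin{lemma}\label{lem:certificate}
To each admissible $f$ one can assign a set $C_f$ of at most $(m/d)(4d)^k$ leaves with the following property. If $f'$ is admissible and agrees with $f$ on $C_f$, then $\theta_{f'}(x_0,\cdot)=\theta_f(x_0,\cdot)$ and $C_{f'}=C_f$.
\end{lemma}

\begin{proof}
Let $\psi_f(y,i)=r(y)+\gamma^{|y|}\theta_f(y,i)$. This equals $\theta_f(x_0,i)$ at the root and $f(y)$ at a leaf. For $|y|<k$, it is the unique $\tau_i$-quantile of
\begin{align}\label{eq:mixture}
\frac1{2k}\,\mathrm{Unif}\big[r(y),r(y)+\gamma^{|y|}\big]+\Big(1-\frac1{2k}\Big)\frac1b\sum_{a=0}^{b-1}\sum_{j=1}^mW_{ij}\,\delta_{\psi_f(ya,j)}\,.
\end{align}
By backward induction on $|y|$, this distribution is stochastically non-decreasing in $y$, and $\psi_f(y,i)$ is non-decreasing in $y$.

We define sets of leaves $C_f(y,i)$ recursively, starting from $C_f(y,i)=\{y\}$ at the leaves. For $|y|<k$, let $q=\psi_f(y,i)$. For each $j$ with $W_{ij}>0$, the non-decreasing sequence $a\mapsto\psi_f(ya,j)$ divides the alphabet into three possibly empty intervals, on which it is less than, equal to, and greater than $q$. \emph{Mark} the pair $(a,j)$ if $a$ is the last letter of the first interval, an endpoint of the second, or the first letter of the third. Let $C_f(y,i)$ be the union of $C_f(ya,j)$ over the marked pairs.

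At most $4d$ pairs are marked. When $|y|=k-1$, neither the sequence nor the sets $C_f(ya,j)$ depend on $j$, so $|C_f(y,i)|\le4$. It follows that $|C_f(x_0,i)|\le4(4d)^{k-1}$, and $C_f=\bigcup_iC_f(x_0,i)$ has the required size.

It remains to show that if an admissible $f'$ agrees with $f$ on $C_f(y,i)$, then $\psi_{f'}(y,i)=\psi_f(y,i)$ and $C_{f'}(y,i)=C_f(y,i)$. This is clear at the leaves. For $|y|<k$, the induction hypothesis gives $\psi_{f'}(ya,j)=\psi_f(ya,j)$ and $C_{f'}(ya,j)=C_f(ya,j)$ at every marked pair. As $a\mapsto\psi_{f'}(ya,j)$ is also non-decreasing, it is less than, equal to, and greater than $q$ on the same three intervals as before. The distribution \eqref{eq:mixture} therefore gives the same masses to $(-\infty,q)$ and $(-\infty,q]$ under $f'$ as under $f$. So $q$ is still a $\tau_i$-quantile, and uniqueness gives $\psi_{f'}(y,i)=q$. The marked pairs are then the same for $f'$ and $f$, which gives $C_{f'}(y,i)=C_f(y,i)$.
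\end{proof}

\subsection{The Lower Bound}

We now raise the return on most leaves without changing it on the certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $n=m/d=\gamma^{-\kappa^2/2}$. For a depth $k$ to be chosen below, set
\begin{align}\label{eq:epsilon}
\varepsilon=\min\Big\{\gamma^k,\ \frac{k\,\gamma^{k/2}n^{-1/k}}{16\,e\,dH}\Big\}\,,\qquad b=\lceil1/\varepsilon\rceil\,.
\end{align}
Take $f=r$ on the leaves, and define
\[
f'(y)=\min\Big(\{r(y)+\varepsilon\}\cup\{r(y'):y'\in C_f,\ y'\ge y\}\Big)\,.
\]
This function is non-decreasing, lies between $r$ and $r+\varepsilon$, and agrees with $f$ on $C_f$. It is thus admissible, and Lemma~\ref{lem:certificate} gives $\theta_{f'}(x_0,\cdot)=\theta_f(x_0,\cdot)$.

If $f'(y)<r(y)+\varepsilon$, then $y=y'-z$ for some $y'\in C_f$ and some $z\in\mathbb{Z}_{\ge0}^k$ with $r(z)<\varepsilon$, where $r$ is extended linearly to $\R^k$. Since $r(1,\dots,1)\le1/b\le\varepsilon$, the disjoint unit cubes $z+[0,1)^k$ for these $z$ all lie in the simplex $\{z\in\R^k_{\ge0}:r(z)\le2\varepsilon\}$. Its volume is
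\[
\frac{(2\varepsilon Hb)^k}{k!\,\gamma^{k(k-1)/2}}\le b^k\Big(\frac{2e\varepsilon H}{k\gamma^{k/2}}\Big)^k\,.
\]
The fraction of leaves with $f'(y)<r(y)+\varepsilon$ is therefore at most
\[
n\Big(\frac{8e\,d\,\varepsilon H}{k\gamma^{k/2}}\Big)^k\le2^{-k}\le\frac12\,.
\]
By Equation~\eqref{eq:value}, $V^\pi_{f'}(x_0)-V^\pi_f(x_0)\ge\varepsilon/4$.

To choose $k$, observe that $\gamma^{k/2}n^{-1/k}=\gamma^{\kappa+(\kappa-k)^2/(2k)}$. If $\kappa<4$, take $k=1$. Then $\varepsilon\ge\gamma^9/(16\,e\,dH)$, while $\rho(m,d)\le5/d$. If $\kappa\ge4$, take $k=\lceil\kappa-\sqrt\kappa\rceil$, so that $(\kappa-k)^2\le\kappa\le2k$. The second term in Equation~\eqref{eq:epsilon} is then at least $\kappa\gamma^{\kappa+1}/(32\,e\,dH)$, and the first satisfies
\[
\gamma^k\ge\gamma^{\kappa+1}\gamma^{-\sqrt\kappa}\ge\tfrac12\log^2(1/\gamma)\,\kappa\gamma^{\kappa+1}\,.
\]
In both cases, $\varepsilon/4\ge c_\gamma\rho(m,d)$ for some $c_\gamma>0$ depending only on $\gamma$.
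\end{proof}

\section{Analysis of Random Wirings}\label{sec:random}

The MDPs in the lower bound are tailored to the wiring, which suggests choosing the wiring at random. In the \emph{random ring}, the levels $\tau_1,\dots,\tau_m$ are drawn independently and uniformly before learning begins, and particle $i$ reads only particle $i+1$, with indices taken modulo $m$. We bound its error in terms of the spread
\[
\operatorname{spr}(\nu)=\int_\R\min\{F_\nu(z),1-F_\nu(z)\}^{1/2}\,\mathrm{d}z\,,
\]
which is at most $H$ for distributions on $[0,H]$.

\begin{theorem}\label{thm:random}
In the following, expectations are over the random design.
\begin{enumerate}
\item[(i)] For every MDP with rewards in $[0,1]$, every state $x$, and every $k\in[m]$, the random ring satisfies
\[
\E\Big[\sup_{\theta\in\Theta}w_1(\eta_\theta(x),\eta^\pi(x))\Big]\le\sqrt{\frac{2k}{m}}\,\operatorname{spr}(\eta^\pi(x))+3H\gamma^k\,.
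\]
\item[(ii)] Fix integers $d,k\ge1$. Consider any distribution over pairs consisting of a wiring on $m$ particles with fan-in at most $d$, and a map $\hat V:\R^m\to\R$. There is a non-random MDP with rewards in $[0,1]$, having a unique fixed point $\theta$ under each wiring, and a state $x_0$, such that
\[
\E\big|\hat V(\theta(x_0,\cdot))-V^\pi(x_0)\big|\ge c\,m^{-1/2-1/k}\,,
\]
where $c>0$ depends only on $\gamma$, $d$ and $k$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:random}. Taking $k=\lceil H\log m\rceil$ in (i) gives error $O(\sqrt{\log(m)/m})$ for fixed $\gamma$. As $k$ is arbitrary in (ii), the exponent $1/2$ is optimal for every bounded fan-in. For fixed $\gamma$ this rate is slower than that of ordinary QTD. At long horizons, however, the ring can be the more accurate of the two.

\begin{example}\label{ex:better}
Consider a single state, with reward $1$ with probability $1/4$ and reward $0$ otherwise. By Hoeffding's inequality, the return CDF $F$ satisfies
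\[
\min\{F(z),1-F(z)\}\le\exp\big(-2(z-H/4)^2/H\big)\,,
\]
so the spread is at most $2\sqrt H$. Let $H\to\infty$, with $m=\lceil H^{3/2}\rceil$. Theorem~\ref{thm:random}(i) shows that the ring has expected error $O(H^{1/4}\sqrt{\log H})$.

For ordinary QTD, let $z_1\le\dots\le z_m$ be the coordinates of $\hi$, and let $z_0=0$. The target distribution puts mass at least $(i-\frac14)/m>\tau_i$ at or below $\max\{1+\gamma z_{i-1},\gamma z_i\}$, so this maximum is at least $z_i$. By induction, $z_i\le i$. Every $\theta\in\Theta$ thus has $F_{\eta_\theta}(z)\ge(z-1)/m$ on $[1,H/8]$, whereas Hoeffding's inequality gives $F(z)\le e^{-H/32}$ there. The error is therefore at least
\[
\frac{(H/8-1)^2}{2m}-\frac H8e^{-H/32}=\Omega(\sqrt H)\,.
\]
The return has standard deviation of order $\sqrt H$. On this scale, the error of the ring vanishes, and that of ordinary QTD does not.
\end{example}

\section{Related Work}\label{sec:related}

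\emph{Theory of QTD.} The closest work is that of \citet{rowland2024}, whose back-up diagrams suggested our question. \citet{rowland2023} extend the fixed-point bound to unbounded rewards, and study a variant that bootstraps from the mean of all the particles. A recent preprint shows that the order $1/m$ is sharp for midpoint quantile dynamic programming \citep{bellmanclosed2026}; the case $d=m$ of Theorem~\ref{thm:main}(ii) covers all levels, weights and read-outs. Finite-sample guarantees are given by \citet{cheng2026a,cheng2026b}. These results all concern fully connected updates, and we know of no earlier consistency result or lower bound for fixed sparse connections. Our proof of Proposition~\ref{prop:convergence} uses the observation of \citet{rowland2024} that the coordinate with the largest error drifts inwards, and tracks coordinates over blocks of time as do \citet{rowland2024} and \citet{cheng2026b}.

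\emph{Local learning rules.} \citet{tano2020} remove the dependence between units altogether, by using a different code indexed by reward magnitudes and discount factors. We keep the quantile update and a single discount factor, at the price of one connection per unit. With the identity permutation, our particles compute nested quantiles at a constant level, as in the recursive preferences of \citet{decastro2019}. Crossing of quantile estimates is usually treated as a defect \citep{zhou2020}; the wirings studied here allow it deliberately.

\emph{Equidistribution and simulation.} Lemma~\ref{lem:nested} is inverse transform sampling applied to a backward iteration of random maps \citep{diaconis1999}. Condition (a) of Theorem~\ref{thm:criterion} is a form of complete uniform distribution, which plays an analogous role in simulating Markov chains from deterministic inputs \citep{chentsov1967,owen2005}. The equidistribution obtained from large multipliers goes back to \citet{franklin1963}. Averaging over a common shift of $d$ levels is the device behind systematic resampling \citep{kitagawa1996}, and our choice of $(\ell_t)$ follows the bit allocation principle of transform coding \citep{huang1963}.

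\emph{Integration of monotone functions.} \citet{papageorgiou1993} bounds the number of function values needed to integrate a monotone function, by deterministic and randomised methods; see also \citet{hinrichs2011} and \citet{kunsch2018}. The monotone envelopes and random perturbations in our lower bounds come from this literature. Its results do not apply directly, since a fixed point is computed from the entire MDP and may depend on any leaf. Lemma~\ref{lem:certificate} supplies the missing link, by turning a bound on fan-in into a bound on certificate size.

\section{Conclusion}

QTD does not need all-to-all bootstrapping in order to learn return distributions. One fixed connection per particle is enough, once the particles are no longer required to be quantiles. Additional connections improve the worst-case error, at the rate determined in Theorem~\ref{thm:main}, and random levels give a polynomial rate without them.

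Several questions remain open. The constants in Theorem~\ref{thm:main} do not match in their dependence on $\gamma$. The optimal rate for random wirings is known only up to a factor $m^{o(1)}$, and only for bounded fan-in. Finally, our results concern tabular limit points, and do not address how sparsity affects the speed of learning or its behaviour under function approximation.

\appendix

\section{Proofs}

This appendix contains the arguments deferred above.

\subsection{Proof of Proposition~\ref{prop:convergence}}\label{app:convergence}

Let $e_k=\theta_k-\hi$ and $M_k=\max_{x,i}e_k(x,i)$. We first show that $\limsup_kM_k\le0$ almost surely. Write $\theta_{k+1}=\theta_k+\alpha_k(g_k+\xi_k)$, where $g_k$ is the conditional mean of the update direction and $\xi_k$ is a martingale difference. The entries of $\xi_k$ and of $g_k+\xi_k$ lie in $[-1,1]$.

\emph{Drift.} Fix $\varepsilon>0$. Since $\hi(x,i)$ is a greatest quantile,
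\[
c=\min_{x,i}\big[F_{\nu_{x,i}(\hi)}(\hi(x,i)+\varepsilon)-\tau_i\big]\in(0,1)\,.
\]
Suppose that $e_k(x,i)-\gamma M_k>\varepsilon$. Then $R+\gamma\hi(X',J)\le\hi(x,i)+\varepsilon$ implies $R+\gamma\theta_k(X',J)<\theta_k(x,i)$, and so $g_k(x,i)\le-c$.

\emph{Noise.} Once all remaining step sizes are at most $\varepsilon$, divide time into consecutive blocks whose step sizes sum to between $\varepsilon$ and $2\varepsilon$. Let $a_k=\sup_{l\ge k}\alpha_l=o(1/\log k)$. For a block starting at $k$, the Azuma--Hoeffding inequality bounds the probability that $\sum_l\alpha_l\xi_l(x,i)>c\varepsilon/2$ over the block by $\exp(-c^2\varepsilon/(16a_k))$. This is summable in $k$. By the Borel--Cantelli lemma, almost surely these noise sums are at most $c\varepsilon/2$ for all coordinates and all sufficiently late blocks.

\emph{Progress over a block.} Consider such a block, and suppose it starts with $M_k=M\ge8\varepsilon H$. No coordinate moves by more than $2\varepsilon$ within the block. A coordinate whose error starts at or below $M-3\varepsilon$ therefore ends at or below $M-\varepsilon$. Every other coordinate satisfies, throughout the block,
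\[
e_l(x,i)-\gamma M_l>M-5\varepsilon-\gamma(M+2\varepsilon)\ge\varepsilon\,,
\]
and so ends at or below $M-c\varepsilon+c\varepsilon/2$. Thus the maximum falls by at least $c\varepsilon/2$. Since it rises by at most $2\varepsilon$ within any block, $\limsup_kM_k\le8\varepsilon H+4\varepsilon$. Now let $\varepsilon\to0$ along a sequence.

The same argument applies to $\lo-\theta_k$, with $c=\min_{x,i}[\tau_i-F_{\nu_{x,i}(\lo)}(\lo(x,i)-\varepsilon)]>0$. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

Write $u_t=\tau_{\sigma^t(I)}$. Since $\sigma$ is a permutation, each $\sigma^t(I)$ is uniform on $[m]$.

\emph{(a) implies (b).} Let $h=h_++h_-$, where
\[
h_+(u)=\max_x\big((\bar Q_u0)(x)\big)_+\,,\qquad h_-(u)=\max_x\big(-(Q_u0)(x)\big)_+\,.
\]
Both functions are monotone, and they are integrable because the rewards have finite means. We have $\|Q_uv\|_\infty\le h(u)+\gamma\|v\|_\infty$, and likewise for $\bar Q$. A non-negative monotone function $\phi$ is at least $\phi(\tau_i)$ on one half of the interval $[(i-1)/m,i/m]$, so $\E[\phi(\tau_I)]\le2\int_0^1\phi$. Applying this to $h_\pm\ind\{h_\pm>B\}$ shows that $h(\tau_I)$ is uniformly integrable as $m$ varies.

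Equation~\eqref{eq:nested} with $k=1$ now gives $\E\|\lo(\cdot,I)\|_\infty\le H\,\E[h(\tau_I)]\le C$, with $C$ independent of $m$. Fix $x$ and $k$, and let $G(u_0,\dots,u_{k-1})=(Q_{u_0}\cdots Q_{u_{k-1}}0)(x)$. By Equation~\eqref{eq:nested} and contractivity,
\begin{align}\label{eq:truncate}
\E\big|\lo(x,I)-G(u_0,\dots,u_{k-1})\big|\le C\gamma^k\,.
\end{align}
The function $G$ is coordinatewise non-decreasing. It is therefore continuous wherever it is continuous in the direction $(1,\dots,1)$, and hence almost everywhere. By (a) and Lemma~\ref{lem:nested}, $G(u_0,\dots,u_{k-1})$ converges in distribution to the $k$-step return. Its absolute value is at most $\sum_{t<k}h(u_t)$, so it is uniformly integrable, and the convergence also holds in $w_1$.

Using Equation~\eqref{eq:truncate}, and letting $m\to\infty$ and then $k\to\infty$, we obtain $w_1(\eta_{\lo}(x),\eta^\pi(x))\to0$. The same holds for $\hi$. For any $\theta\in\Theta$, the CDF of $\eta_\theta(x)$ lies between those of $\eta_{\hi}(x)$ and $\eta_{\lo}(x)$, and (b) follows.

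\emph{(b) implies (a).} Fix $c_0,\dots,c_{k-1}\in(0,1)$. Consider a chain that visits $x_0,\dots,x_{k-1}$ and then terminates, where the reward at $x_t$ is $0$ with probability $c_t$ and $1$ otherwise. Then $\lo(x_0,I)=\sum_{t<k}\gamma^t\ind\{u_t>c_t\}$. This variable and the return take values in the same finite set, so (b) implies convergence of the probability of the largest value:
\[
\mathbb{P}(u_t>c_t\text{ for all }t<k)\to\prod_{t<k}(1-c_t)\,.
\]
Since the $c_t$ are arbitrary, (a) follows. \qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\emph{Part (i).} Let $\Delta=H\gamma^k$ and $G_i=(Q_{\tau_i}\cdots Q_{\tau_{i+k-1}}0)(x)$. As $k\le m$, the levels appearing in $G_i$ are independent. Equation~\eqref{eq:nested} and Lemma~\ref{lem:nested} show that, almost surely,
\[
G_i\le\lo(x,i)\le\hi(x,i)\le G_i+\Delta\qquad\text{for all }i\,.
\]
Each $G_i$ has the CDF $F_k$ of the $k$-step return. Moreover $G_i$ and $G_j$ are independent for all but at most $2k-1$ indices $j$. The empirical CDF $\hat F$ of $G_1,\dots,G_m$ therefore satisfies
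\[
\E|\hat F(z)-F_k(z)|\le\sqrt{\operatorname{Var}\hat F(z)}\le\sqrt{2k/m}\,\min\{F_k(z),1-F_k(z)\}^{1/2}\,.
\]
Let $F$ be the CDF of $\eta^\pi(x)$, so that $F(z)\le F_k(z)\le F(z+\Delta)$, and let $z_0=F^{-1}(1/2)$. Bound the minimum above by $F(z+\Delta)$ for $z<z_0-\Delta$, by $1-F(z)$ for $z\ge z_0$, and by $1/2$ in between. Integrating gives
\[
\E\int|\hat F-F_k|\le\sqrt{2k/m}\,\big(\operatorname{spr}(\eta^\pi(x))+\Delta/\sqrt2\big)\le\sqrt{2k/m}\,\operatorname{spr}(\eta^\pi(x))+\Delta\,.
\]
Finally, $\int|F_k-F|\le\Delta$, and $\int|F_{\eta_\theta(x)}-\hat F|\le\Delta$ for all $\theta\in\Theta$. The triangle inequality gives (i).

\emph{Part (ii).} Use the tree of Section~\ref{sec:tree}, with depth $k$ and $b=\lceil4d(2m)^{1/k}\rceil$. Then $|C_f|\le b^k/2$ for every wiring under consideration and every admissible $f$. Let $\varepsilon=\gamma^k/(Hb)$ and $f=r+\varepsilon B$, where the $B(y)$ are independent fair bits indexed by the leaves, independent of the design. Increasing a coordinate of a leaf raises $r$ by at least $\varepsilon$, so $f$ is always admissible.

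Condition on the wiring and on $\hat V$. By the conclusion $C_{f'}=C_f$ of Lemma~\ref{lem:certificate}, the subcubes $\{B':B'=B\text{ on }C_f\}$ partition the set of bit arrays. On each of them, $\theta_f(x_0,\cdot)$ is constant, and $N\ge b^k/2$ bits remain independent and fair.

Let $Z$ be the sum of these $N$ bits minus $N/2$. By symmetry and H\"older's inequality, for any constant $z$,
\[
\E|Z-z|\ge\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt N}{4}\,.
\]
Equation~\eqref{eq:value} now shows that the expected error over $B$ is at least
\[
\frac12\,\varepsilon\,b^{-k}\cdot\frac14\sqrt{b^k/2}\ge\frac{\gamma^k}{12H\,b^{1+k/2}}\ge c\,m^{-1/2-1/k}\,,
\]
where the last step uses $b\le5d(2m)^{1/k}$. Averaging over the design, some value of $B$ gives an MDP with at least this expected error. \qed

\end{document}
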